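# AVERAGING DOEBLIN'S BOUND FOR EVERYWHERE-POSITIVE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

The simplest estimate for the rate of convergence of a Markov chain is Doeblin's. If the transition density $p(x,y)$, taken with respect to the stationary distribution $\pi$, is at least $\delta$ everywhere, then after $n$ steps the chain is within $(1-\delta)^n$ of $\pi$ in total variation. Many chains used in Markov chain Monte Carlo have a positive density whose infimum is zero. Such chains still converge (see Forré, 2026, for a recent account), but Doeblin's estimate says nothing about them. Baxter and Rosenthal (1995, Theorem 2) showed that a rate can nevertheless be obtained. Their proof uses nothing about the chain except the numbers $\pi\times\pi(p<\delta)$.

This suggests asking how much those numbers determine. Can the worst pair $(x,y)$ in Doeblin's bound be replaced by an *average* over pairs, giving the bound $\iint ((1-p)^+)^n\,d\pi\,d\pi$? There is reason for doubt, since this quantity records neither where $p$ is small nor where the chain goes instead.

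We show that it can. Theorem 1 proves the averaged bound with a factor 2, for every chain and every $n$. Theorem 2 shows that the factor can be taken to tend to 1 as $n\to\infty$. Theorem 3 shows that this is attained, whatever lower tail is prescribed for $p$. Together they identify the slowest convergence compatible with a given lower tail, including the leading constant. No reversibility, compactness or drift condition is assumed.

The closest later work we know is that of Andrieu, Lee, Power and Wang (2022, Proposition 28 and Section 3; 2023). They convert lower tail estimates of this kind into weak Poincaré inequalities (Röckner and Wang, 2001). For reversible chains with nonnegative spectrum, this gives the right polynomial exponents for the variance of $P^nf$ when $f$ is bounded. It treats one test function at a time, and for faster rates it can lose a constant factor in the exponent (see Section 3). For the special case of the independence sampler, total variation rates are known from Liu (1996), Jarner and Roberts (2002), and Deligiannidis, Jacob, Khribch and Wang (2024). Our results show that a sampler of that type is the worst case among all chains.

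We now fix notation. Let $P$ be a Markov transition function on a countably generated measurable space $(\mathcal X,\mathcal B)$, with an invariant probability measure $\pi$. Unless another measure is indicated, $\int$ refers to $\pi$ and $\iint$ to $\pi\times\pi$. Let $p_n(x,y)$ be a jointly measurable density, with respect to $\pi$, of the absolutely continuous part of $P^n(x,\cdot)$, and let $p=p_1$. A singular part is allowed, so Metropolis–Hastings chains are included. We call

$$u_n=(1-p_n)^+$$

the *deficit* of $P^n$, and write $u=u_1$. With $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, we have $\|P^n(x,\cdot)-\pi\|=\int u_n(x,y)\,\pi(dy)$. Put

$$\beta_n=\int\|P^n(x,\cdot)-\pi\|\,\pi(dx)=\iint u_n,\qquad M_t=\iint u^t\quad(t>0).$$

The number $\beta_n$ is the usual $\beta$-mixing coefficient of the stationary chain; see Wolfer and Alquier (2024) for its uses. A function $\Psi$ on $[0,\infty)$ is called *admissible* if it is convex and nondecreasing and $\Psi(0)=0$. Every such function is a nonnegative mixture of the functions $t\mapsto(t-c)^+$, $c\ge0$.

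**Theorem 1** *For every $n\ge1$ and every admissible $\Psi$,*

$$\iint\Psi(u_n)\le2\iint\Psi(u^n).$$

*In particular $\beta_n\le 2M_n$.*

Doeblin's bound is recovered from $\Psi(t)=(t-(1-\delta)^n)^+$. In the next statement $h^\downarrow$ denotes the decreasing rearrangement of $h$ on $[0,1]$.

**Corollary to Theorem 1** *Let $\nu$ be a probability measure with density $g$ with respect to $\pi$.*

*(a) $\|\nu P^n-\pi\|\le2\int_0^1g^\downarrow(v)\,u^\downarrow(v)^n\,dv$.*

*(b) If $1<s\le\infty$ and $1/r+1/s=1$, then $\|\nu P^n-\pi\|\le\|g-1\|_s\,(2M_{nr})^{1/r}$.*

*(c) For every real $k>0$,*

$$\sum_{n\ge1}\binom{n+k-1}{n}\beta_n\le2\iint(p^{-k}-1)^+ .$$

*If the right side is finite, then $\|P^n(x,\cdot)-\pi\|=o(n^{-k})$ for $\pi$-almost every $x$.*

When $P$ has a density, part (a) with $g=p(x,\cdot)$ bounds $\|P^{n+1}(x,\cdot)-\pi\|$ for every starting point $x$.

**Theorem 2** *For every $P$ we have $\beta_n\le(1+o(1))M_n$ as $n\to\infty$.*

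To state the converse, let $F$ be a distribution function with $F(0)=0$ and $F(\delta)>0$ for all $\delta>0$. Consider the condition

$$\pi\times\pi(p\le\delta)\le F(\delta)\qquad(0\le\delta<1).\tag{$*$}$$

It implies $M_t\le L_t$, where $L_t=\int_{(0,1)}(1-\delta)^t\,dF(\delta)$.

**Theorem 3** *For every such $F$ there is a reversible, everywhere-positive chain on the positive integers which satisfies $(*)$, and for which*

*(a) $\beta_n/L_n\to1$,*

*(b) $\liminf_n\|P^n(i,\cdot)-\pi\|/L_n\ge1/2$ for every state $i$, and*

*(c) for every $n\ge 1$, and $r,s$ as above, some initial distribution $\nu\ne\pi$ with a bounded density $g$ satisfies $\|\nu P^n-\pi\|\ge\frac1{72}\|g-1\|_s\,L_{nr}^{1/r}$.*

For example, if $F(\delta)=C\delta^k$ near 0, then the worst possible behaviour of $\beta_n$ under $(*)$ is $(1+o(1))\,C\,\Gamma(k+1)\,n^{-k}$. For initial densities in $L^s(\pi)$ the optimal rate is $n^{-k/r}$. The constants in Baxter and Rosenthal's proof give $n^{-k/(k+r)}$, up to a logarithmic factor.

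Theorems 1, 2 and 3 are proved in Sections 1, 2 and 3 respectively.

## 1. Truncation of the Deficit

We shall obtain Theorem 1 from an inequality for products of different transition functions. The plan is to lower the largest values of the deficit a little at a time, repairing stationarity as we go, until Doeblin's bound applies. A repair made when the deficit is already at most $t$ is damped by a factor $t$ at each of the other $n-1$ steps of the chain. This use of truncations is in the spirit of the real method of interpolation.

Let $(\mathcal X_j,\pi_j)$, $0\le j\le n$, be countably generated probability spaces. Let $P_j$ be a transition function from $\mathcal X_{j-1}$ to $\mathcal X_j$ with $\pi_{j-1}P_j=\pi_j$. Write $v_j$ for the deficit of $P_j$ and $v$ for that of $P_1\cdots P_n$, with densities and integrals taken with respect to the appropriate $\pi_j$. We prove that for $0\le\tau<1$,

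$$\iint(v-\tau^n)^+\le\frac2n\sum_{j=1}^n\iint(v_j^n-\tau^n)^+.\tag{1}$$

Theorem 1 follows by taking all $P_j=P$ and forming mixtures over $\tau$.

**Reduction to finite spaces.** On each space choose a refining sequence of finite partitions generating the $\sigma$-field, and let $E_m$ denote the corresponding conditional expectations. Then $P_j^{(m)}=E_mP_jE_m$ is a transition function between the cells of positive measure. Its deficit on a product of two cells is at most the average of $v_j$ there. By Jensen's inequality, replacing $P_j$ by $P_j^{(m)}$ does not increase the right side of (1).

The left side of (1) equals

$$\sup_G\Big\{(1-\tau^n)\,\pi_0\times\pi_n(G)-\int_G\pi_0(dx)\,P_1\cdots P_n(x,dy)\Big\},$$

where $G$ may be restricted to finite unions of products of cells. Since $P_1^{(m)}\cdots P_n^{(m)}\to P_1\cdots P_n$ strongly on $L^2$, this is at most the lower limit of the corresponding quantities for the approximating chains. We may therefore assume that the spaces are finite and that all points have positive mass.

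**Centered kernels.** By a *kernel* we now mean a real function on a product of two of our spaces. Kernels act on functions by $Af(x)=\int A(x,y)f(y)\,\pi(dy)$ and are multiplied accordingly. The *marginals* of $A$ are $A1$ and $A^T1$, where $A^T(y,x)=A(x,y)$. Call $A$ *centered* if both marginals vanish. On centered kernels we use the norm

$$\|A\|=\iint A^+=\iint A^-=\tfrac12\iint|A|.$$

Suppose that $K$ and $D$ are centered and $K\ge-t$. The kernel $K(x,y)+t$ is nonnegative and has both marginals equal to $t$. Also $KD=(K+t)D$ and $DK=D(K+t)$ whenever the products are defined. Hence

$$\|KD\|\le t\|D\|,\qquad\|DK\|\le t\|D\|.\tag{2}$$

The repair is supplied by the following lemma. Its proof adapts the procedure of Altschuler, Weed and Rigollet (2017) for rounding a matrix to prescribed marginals.

**Lemma 1** *Let $K$ be centered, with $K\ge-U$, and let $0\le U'\le U$. Then there is a centered kernel $K'\ge-U'$ with $\|K-K'\|\le2\iint(U-U')$.*

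**Proof.** Let $a,b$ be the marginals of $U$, and $a',b'$ those of $U'$. The kernel $V=K+U$ is nonnegative and has marginals $a,b$. With $0/0=0$, put

$$W(x,y)=V(x,y)\,\frac{a'(x)}{a(x)}\,\frac{b'(y)}{b(y)}.$$

Then $0\le V-W\le V\,[(1-a'/a)(x)+(1-b'/b)(y)]$, so $\iint(V-W)\le2\iint(U-U')$. The functions $\xi=a'-W1$ and $\zeta=b'-W^T1$ are nonnegative and have the same integral $c$. Set

$$K'(x,y)=W(x,y)+\xi(x)\zeta(y)/c-U'(x,y).$$

This kernel is centered, $K'\ge-U'$, and $K-K'\le V-W$. The lemma follows. ∎

**Proof of (1).** Choose $1=t_0>t_1>\dots>t_l=\tau$. Let $K_{j,0}$ be the density of $P_j$ minus 1. It is centered and at least $-v_j$. Repeated use of Lemma 1 gives centered kernels $K_{j,i}\ge-(v_j\wedge t_i)$ with

$$\|K_{j,i}-K_{j,i+1}\|\le2\iint(v_j\wedge t_i-v_j\wedge t_{i+1}).$$

Let $H_i=K_{1,i}\cdots K_{n,i}$. Changing one factor at a time and using (2), we get

$$\|H_i-H_{i+1}\|\le2t_i^{n-1}\sum_{j=1}^n\iint(v_j\wedge t_i-v_j\wedge t_{i+1}).$$

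Now $H_0+1$ is the density of $P_1\cdots P_n$, while

$$H_l+\tau^n=(K_{1,l}+\tau)\cdots(K_{n,l}+\tau)\ge0.$$

Therefore

$$\iint(v-\tau^n)^+=\iint(H_0+\tau^n)^-\le\|H_0-H_l\|\le2\sum_{j=1}^n\iint\sum_{i<l}t_i^{n-1}(v_j\wedge t_i-v_j\wedge t_{i+1}).$$

As the mesh tends to zero, the innermost sum converges uniformly to $\int_\tau^{v_j\vee\tau}t^{n-1}dt=\frac1n(v_j^n-\tau^n)^+$. This proves (1), and Theorem 1. ∎

**Proof of the Corollary.** Let $d_n(x)=\int u_n(x,y)\,\pi(dy)$. If $\pi(A)=\alpha$ and $t=u^\downarrow(\alpha)$, then Theorem 1 gives

$$\int_Ad_n\le\alpha t^n+2\iint(u^n-t^n)^+\le2\int_0^\alpha u^\downarrow(v)^n\,dv.$$

Take $A=\{g>\lambda\}$ and integrate over $\lambda>0$. Since $\|\nu P^n-\pi\|\le\int g\,d_n$, this gives (a).

For (b), apply Hölder's inequality to $\nu P^n-\pi=\int(g(x)-1)(P^n(x,\cdot)-\pi)\,\pi(dx)$, and note that $\int d_n^r\le\iint u_n^r\le2M_{nr}$.

The inequality in (c) follows from $\beta_n\le2M_n$ and the binomial series for $(1-u)^{-k}$. If its right side is finite, then $\sum n^{k-1}d_n(x)<\infty$ almost everywhere. Since $d_n(x)$ is nonincreasing in $n$, this forces $n^kd_n(x)\to0$. ∎

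**Remarks**

(I) The constant 2 in (1) is best possible. Let $X\ge Y$ be $\{0,1\}$-valued random variables with means $\varepsilon$ and $\varepsilon^2$. Let $P_1$ be the conditional law of $Y$ given $X$, and $P_2$ that of $X$ given $Y$. As $\varepsilon\to0$ we have $\iint v_1^2=\iint v_2^2\sim\varepsilon^2$, whereas $\iint v=2\,\mathrm{Cov}(X,Y)^2/\mathrm{Var}(Y)\sim2\varepsilon^2$.

(II) Consider the two-component Gibbs sampler for a target having density $\rho$ with respect to the product of its marginals. Applying (1) to the $2n$ half-steps shows that either coordinate chain satisfies

$$\beta_n\le2\iint((1-\rho)^+)^{2n},\qquad\text{and hence}\qquad\sum_{n\ge1}\beta_n\le2\iint(1/\rho-1)^+.$$

Thus $\iint1/\rho<\infty$ implies the central limit theorem, possibly with variance zero, for bounded functions of the stationary chain (Ibragimov and Linnik, 1971, Theorem 18.5.4). This condition says that a $\chi^2$-divergence between the target and the product of its marginals is finite. The condition $\iint\rho^2<\infty$, of the Hilbert–Schmidt type used by Schervish and Carlin (1992), says the same with the two measures interchanged.

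(III) Suppose that $P$ is reversible on a finite space and that $p\le1$ off the diagonal. Then we may take $K_{j,i}$ to be the centered kernel equal to $-(u\wedge t_i)$ off the diagonal, and the factor 2 disappears. Now let $J$ be the rate matrix of any reversible continuous-time chain on a finite space. Applying this to $P=I+tJ/n$ and letting $n\to\infty$ gives

$$\sum_x\pi(x)\,\|e^{tJ}(x,\cdot)-\pi\|\le\sum_{x\ne y}\pi(x)\pi(y)\,e^{-tJ(x,y)/\pi(y)}.$$

## 2. The Asymptotic Constant

Here we prove Theorem 2. We shall use the fact that the same transition function acts at every step. Above a suitable level $\tau$ the deficit lives on a small set, and the main contribution to $\beta_n$ is then governed by its two marginals. We shall see that these two marginals together account for only one copy of $M_n$.

The main step is a non-asymptotic estimate. Suppose that $n\ge3$, $\Lambda\ge1$ and $\tau,\eta\in(0,1)$ satisfy

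$$M_n\le\Lambda\tau^n,\qquad\pi\times\pi(u\ge\tau)<\eta.$$

We claim that

$$\beta_n\le(1+2\eta)M_n+\Big(2+\frac{192\Lambda^2}{\log(1/\eta)}\Big)\tau^n.\tag{3}$$

We may again assume that $\mathcal X$ is finite. Indeed, the approximations of Section 1 do not increase $M_n$, and $\beta_n$ is lower semicontinuous along them. They satisfy the hypothesis on $\eta$ for large $m$, because the cell averages of $u$ converge to $u$ almost everywhere.

We need a lemma on nonnegative kernels. Its case $\Psi(t)=t$ is a known inequality for the number of walks in a weighted graph; see London (1966), Hoffman (1967), and Täubig and Weihmann (2014).

**Lemma 2** *Let $V$ be a nonnegative kernel on $\mathcal X\times\mathcal X$, with marginals $f=V1$ and $\tilde f=V^T1$. For every $j\ge0$ and every admissible $\Psi$,*

$$\int\Psi(V^j1)+\int\Psi((V^T)^j1)\le\int\Psi(f^j)+\int\Psi(\tilde f^j).$$

**Proof.** We use induction on $j$, the case $j=0$ being trivial. Work on the disjoint union of two copies of $(\mathcal X,\pi)$. Let $h$ equal $f$ on the first copy and $\tilde f$ on the second. Let $h_i$ equal $(V^T)^i1$ on the first copy and $V^i1$ on the second. It suffices to show that $\int(h_j-t^j)^+\le\int(h^j-t^j)^+$ for $t\ge0$.

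The identity $V^j1-t^j=\sum_{i<j}t^{j-1-i}V^i(f-t)$, together with its analogue for $V^T$, gives

$$\int(h_j-t^j)^+\le\sum_{i<j}t^{j-1-i}\int h_i\,(h-t)^+.$$

For $i<j$ and $\lambda>0$, the induction hypothesis gives

$$\int_{\{h>\lambda\}}h_i\le\int_{\{h>\lambda\}}\lambda^i+\int(h_i-\lambda^i)^+\le\int_{\{h>\lambda\}}\lambda^i+\int(h^i-\lambda^i)^+=\int_{\{h>\lambda\}}h^i.$$

Integrating over $\lambda>t$ yields $\int h_i(h-t)^+\le\int h^i(h-t)^+$. Since $\sum_{i<j}t^{j-1-i}h^i(h-t)^+=(h^j-t^j)^+$, the induction is complete. ∎

**Proof of (3).** Write $Q=p-1+\tau=V-N$, where $V=Q^+$ and $N=Q^-=(u-\tau)^+$. Let $a,b$ be the marginals of $N$. The marginals of $V$ are then $f=\tau+a$ and $\tilde f=\tau+b$, and these are also the marginals of $u\vee\tau$. The $k$th kernel power of $Q$ is $Q^k=p_k-1+\tau^k$, so $(Q^k)^-=(u_k-\tau^k)^+$. Define

$$a_k=(Q^k)^-1,\qquad\sigma_j=(V^T)^j1-\tau^j,\qquad w_j=\int V^j1,$$

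with $a_0=\sigma_0=0$ and $w_0=1$. Note that $\sigma_j\ge0$, and that $\beta_n\le\tau^n+\int a_n$.

For $k\ge1$ we have $(Q^{k+1})^-\le V(Q^k)^-+N(Q^k)^+$ and $(Q^k)^+1=\tau^k+a_k$. Hence

$$a_{k+1}\le(V+N)a_k+\tau^ka,$$

and this also holds for $k=0$. Next, $\sigma_{j+1}=V^T\sigma_j+\tau^jb$, so

$$(V+N)^T(\tau^j+2\sigma_j)=\tau^{j+1}+2\sigma_{j+1}+2N^T\sigma_j.$$

Let $c_k=\langle\tau^{n-k}+2\sigma_{n-k},a_k\rangle$, where the inner product is that of $L^2(\pi)$. For $j=n-1-k$, the last two displays give

$$c_{k+1}-c_k\le2\langle\sigma_j,Na_k\rangle+\tau^k\langle\tau^j+2\sigma_j,a\rangle.$$

The final term is at most $2\tau^k\langle(V^T)^j1,V1-\tau\rangle=2\tau^k(w_{j+1}-\tau w_j)$. Since $c_0=0$ and $c_n=\int a_n$, summing over $k$ gives

$$\beta_n\le2w_n-\tau^n+2\sum_{\substack{j+k=n-1\\ j,k\ge1}}\langle\sigma_j,Na_k\rangle.\tag{4}$$

We first bound $w_n$. Let $W(x,y)=(u(x,y)\vee\tau)^{n/2}$. Lemma 2 and Jensen's inequality give the first two steps of

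$$2w_n\le\int f^n+\int\tilde f^n\le\int(W1)^2+\int(W^T1)^2\le\iint(u\vee\tau)^n+\Big(\iint W\Big)^2.$$

The third step is Bessel's inequality for $W$ in $L^2(\pi\times\pi)$: the constants, the mean-zero functions of $x$, and the mean-zero functions of $y$ are mutually orthogonal. Now $\iint(u\vee\tau)^n\le M_n+\tau^n$, and $\iint W\le\tau^{n/2}+(\eta M_n)^{1/2}$ by the Cauchy–Schwarz inequality. Thus

$$2w_n\le(1+2\eta)M_n+3\tau^n.\tag{5}$$

To bound the sum in (4), put $Z_t=((u\vee\tau)/\tau)^t-1$ for real $t>0$. These functions vanish outside a set of measure less than $\eta$, and $N=\tau Z_1$. For $0<t'\le t\le n$,

$$Z_{t'}\le(t'/t)Z_t,\qquad\|Z_t\|_{n/t}\le\Lambda^{t/n}.\tag{6}$$

The first inequality holds by convexity in $t$. The second holds because $Z_t^{n/t}\le Z_n$ and $\iint Z_n\le\Lambda$. For $q\ge1$ we also have

$$\|\sigma_j\|_q\le2\tau^j\|Z_j\|_q,\qquad\|a_k\|_q\le2\tau^k\|Z_k\|_q.\tag{7}$$

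The first of these comes from Lemma 2 with $\Psi(t)=((t-\tau^j)^+)^q$, followed by Jensen's inequality. The second comes from Jensen's inequality, followed by Theorem 1 with $\Psi(t)=((t-\tau^k)^+)^q$.

Fix $j,k\ge1$ with $j+k=n-1$. Let $i=j\wedge k$, $l=j\vee k$ and $t=(i+1)/2\ge1$. Take $q=n/l$, whose conjugate exponent is $q'=n/(2t)$. By (6),

$$\|Z_l\|_q\le\Lambda^{l/n},\qquad\|Z_i\|_q\le\frac il\Lambda^{l/n},\qquad\|Z_1\|_{q'}\le\eta^{t/n}\|Z_1\|_{n/t}\le\frac{(\eta\Lambda)^{t/n}}t.$$

Apply Hölder's inequality on $\mathcal X\times\mathcal X$ and then (7). Since $l\ge n/3$, $i\le 2t$ and $2l+t\le2n$, we find

$$\langle\sigma_j,Na_k\rangle\le\|\sigma_j\|_q\|a_k\|_q\|N\|_{q'}\le4\tau^n\frac i{lt}\Lambda^2\eta^{t/n}\le\frac{24}n\tau^n\Lambda^2\eta^{i/(2n)}.$$

Each value of $i$ occurs at most twice, and $\sum_{i\ge1}\eta^{i/(2n)}\le2n/\log(1/\eta)$. So the sum in (4) is at most $96\tau^n\Lambda^2/\log(1/\eta)$. Together with (5), this proves (3). ∎

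Estimate (3) does not cover the case in which $u$ attains its essential supremum on a set of positive measure. For that case we use a qualitative fact, valid on the general state space. It can be extracted from the cyclic decomposition of Harris chains, but we give a direct proof.

**Lemma 3** *For every $P$ we have $\limsup_n\beta_n\le\pi\times\pi(p=0)$.*

**Proof.** Let $S_x=\{y:p(x,y)>0\}$. Fix an integer $m\ge1$, and put $g_n=p_n\wedge m$ and $h_n(x,z)=\int P(x,dy)\,g_n(y,z)$. Then $h_n\le g_{n+1}\le m$ almost everywhere, so

$$\begin{aligned}\iiint(g_n(y,z)-h_n(x,z))^2\,\pi(dx)P(x,dy)\pi(dz)&=\iint(m-g_n)^2-\iint(m-h_n)^2\\&\le\iint(m-g_n)^2-\iint(m-g_{n+1})^2.\end{aligned}$$

The right side telescopes, so the left side tends to 0. The integrand is bounded, and $1_{S_x}(y)\pi(dx)\pi(dy)$ is absolutely continuous with respect to $\pi(dx)P(x,dy)$. It follows that

$$\int_{S_x}g_n(y,z)\,\pi(dy)-\pi(S_x)h_n(x,z)\to0\quad\text{in }L^1(\pi\times\pi).$$

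Almost everywhere, the first term is at most 1, because $\pi P^n=\pi$, and the second is at most $p_{n+1}(x,z)$. Hence

$$1-\beta_{n+1}=\iint p_{n+1}\wedge1\ge\iint\pi(S_x)h_n(x,z)-o(1).\tag{8}$$

Now let $A(x,dy)=(p(x,y)\wedge1)\pi(dy)$ and $R=P-A$. For $n\ge m$ we have $P^n=R^mP^{n-m}+\sum_{j<m}R^jAP^{n-1-j}$. Each of the $m$ measures $R^jAP^{n-1-j}(y,\cdot)$ is dominated by $\pi$. Therefore $\int g_n(y,z)\pi(dz)\ge1-R^m1(y)$. As $m\to\infty$, the functions $R^m1$ decrease to a function $\phi$ with $R\phi=\phi$, and (8) yields

$$\liminf_n(1-\beta_n)\ge\int\pi(S_x)\,(1-P\phi(x))\,\pi(dx).$$

Since $\int A\phi=\int P\phi-\int\phi=0$, we have $A\phi=0$ and $P\phi=\phi$ almost everywhere. The latter gives $\iint(\phi(y)-\phi(x))^2\pi(dx)P(x,dy)=0$, so $\phi\cdot A1=A\phi=0$ almost everywhere. Thus $P\phi(x)=0$ for almost every $x$ with $\pi(S_x)>0$. The lemma follows. ∎

**Proof of Theorem 2.** Let $\gamma$ be the essential supremum of $u$. If $\gamma=0$, then $\beta_n=0$ by Theorem 1. So assume $\gamma>0$.

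Suppose that $\pi\times\pi(u=\gamma)=0$. Fix $\Lambda>1$ and let $\tau_n=(M_n/\Lambda)^{1/n}$. Then $\tau_n\to\gamma$, so $\pi\times\pi(u\ge\tau_n)\to0$. By (3), $\limsup\beta_n/M_n\le1+2/\Lambda$, and $\Lambda$ is arbitrary.

Suppose instead that $\pi\times\pi(u=\gamma)=\alpha>0$. After a change on a $\pi$-null set of states, which affects neither $\beta_n$ nor $M_n$, we can write $P(x,\cdot)=(1-\gamma)\pi+\gamma P'(x,\cdot)$. Here $P'$ is a transition function preserving $\pi$, and its density vanishes on a set of measure $\alpha$. Since $P^n(x,\cdot)-\pi=\gamma^n(P'^n(x,\cdot)-\pi)$, Lemma 3 gives $\beta_n\le(\alpha+o(1))\gamma^n$. As $M_n\ge\alpha\gamma^n$, the proof is complete. ∎

**Remark** We have not decided whether $\beta_n\le M_n$ holds for every $P$ and every $n$. By Remark (I) of Section 1, the corresponding statement for products of different transition functions is false.

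## 3. The Slowest Chains

Finally we prove Theorem 3. The way to make convergence slow is to gather the small values of $p$ into the rows and columns of a few states, and to let the chain wait in those states. The result is a lazy independence sampler, whose eigenfunctions were found by Liu (1996).

Let $c(x)=(1-F^{-1}(2x-x^2))^+$ for $0<x<1$, where $F^{-1}$ is the quantile function, and let $c(1)=0$. If $(x,y)$ is uniform on the unit square, then $c(x\wedge y)$ has the law of $(1-\delta)^+$ under $F$. In particular $L_t\le2\int_0^1c^t\,dx$. The function $c$ is nonincreasing and less than 1, and $c(0+)=1$. Hence $\int_0^{1/m}c^n\,dx\sim\int_0^1c^n\,dx$ for each fixed $m$.

For $k\ge1$ let $\pi_k=1/(k(k+1))$, the length of $I_k=(\frac1{k+1},\frac1k]$. Put $\theta_k=\pi_1+\dots+\pi_k$ and $c_k=c(1/k)$. Define

$$P(i,\{j\})=(1-c_{i\vee j})\,\pi_j\qquad(j\ne i),$$

and leave the remaining mass, which is at least $\pi_i$, at $i$. This chain is reversible and everywhere-positive. Its deficit is $c_{i\vee j}$ off the diagonal and 0 on it. Since $c_{i\vee j}\le c(x\wedge y)$ on $I_i\times I_j$, condition $(*)$ holds.

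For $k>m\ge 1$ we have $c_k\ge c$ on $I_{k-1}$ and $\pi_k/\pi_{k-1}\ge m/(m+2)$. So

$$T_m(t):=\sum_{k>m}\pi_kc_k^t\ge\frac m{m+2}\int_0^{1/m}c^t\,dx.$$

Consequently

$$\liminf_n\frac{T_m(n)}{L_n}\ge\frac m{2(m+2)},\qquad T_1(t)\ge\frac{L_t}6.\tag{9}$$

For $k\ge2$ let $\phi_k=1_{\{k\}}/\pi_k-1_{\{1,\dots,k-1\}}/\theta_{k-1}$. These functions form an orthogonal basis of the mean-zero subspace of $L^2(\pi)$, and $\|\phi_k\|_2^2=\theta_k/(\pi_k\theta_{k-1})$. On that subspace

$$Pf(i)=\sum_jc_{i\vee j}(f(i)-f(j))\pi_j.$$

Thus $P\phi_k$ vanishes for $i>k$, is constant for $i<k$, and has mean zero. It is therefore a multiple $\lambda_k\phi_k$. Evaluating at $k$ gives $\lambda_k=c_k\theta_k+\sum_{j>k}c_j\pi_j\ge c_k$, and we have

$$p_n(i,j)=1+\sum_{k\ge2}\lambda_k^n\,\frac{\pi_k\theta_{k-1}}{\theta_k}\,\phi_k(i)\phi_k(j).\tag{10}$$

Let $B=\{1,\dots,m\}$ and $D(i)=P^n(i,B)-\pi(B)$. By (10),

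$$D(i)=-\theta_m\sum_{k>m}\lambda_k^n\frac{\pi_k}{\theta_k}\phi_k(i).$$

For $i\le m$ this has the constant value

$$\kappa=\theta_m\sum_{k>m}\frac{\lambda_k^n\pi_k}{\theta_k\theta_{k-1}}\ge\theta_mT_m(n).$$

Part (b) follows from (9) on letting $m\to\infty$.

For $i>m$, take $j=i$ in (10) and keep only the term $k=i$ of the sum. This gives $P^n(i,\{i\})-\pi_i\ge\theta_mc_i^n$. Combining the states $i\le m$ and $i>m$, we get

$$\beta_n\ge(\theta_m^2+\theta_m)\,T_m(n).$$

By (9), $\liminf\beta_n/L_n\ge1$. Theorem 2 gives the matching upper bound, and (a) is proved.

For (c), take $m=1$, so that $\theta_m=1/2$. Then $\kappa=D(1)\le2\|D\|_r$, and $D(i)\le\kappa-c_i^n/2$ for $i>1$. Hence

$$T_1(nr)^{1/r}\le2(\|D\|_r+\kappa)\le6\|D\|_r,$$

and (9) gives $\|D\|_r\ge L_{nr}^{1/r}/36$. Let $h=|D|^{r-1}\,\mathrm{sgn}\,D$ and $g=1+\varepsilon(h-\int h)$, with $\varepsilon>0$ small enough that $g\ge0$. Since $\int D=0$,

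$$\nu P^n(B)-\pi(B)=\varepsilon\int hD=\varepsilon\|h\|_s\|D\|_r\ge\tfrac12\|g-1\|_s\|D\|_r.$$

This proves (c), and Theorem 3. ∎

**Remarks**

(I) These chains show what is lost in a weak Poincaré inequality. Take $F(\delta)=e^{-1/\delta}$, so that $L_n=\exp(-(2+o(1))\sqrt n)$. For $0\le f\le1$, Theorem 1 gives

$$\mathrm{Var}_\pi(P^nf)\le\iint u_n^2\le2L_{2n}=\exp(-(2\sqrt2+o(1))\sqrt n).$$

Theorem 8 of Andrieu et al. (2022) instead iterates a one-step inequality $\mathrm{Var}_\pi(f)-\mathrm{Var}_\pi(Pf)\ge K^*(\mathrm{Var}_\pi(f))$, with $K^*$ increasing. When $f$ is the indicator of $\{m+1,m+2,\dots\}$, the left side is at most $2(1-c_m)\mathrm{Var}_\pi(f)$. This forces $K^*(v)\le(2+o(1))\,v/\log(1/v)$ as $v\to0$. So even the best choice of $K^*$ yields no more than $\exp(-(2+o(1))\sqrt n)$.

(II) Baxter and Rosenthal (1995, Section 1) illustrate non-geometric convergence with the chain $P(i,\{j\})=\frac i{2j}2^{-(i\vee j)}$, $j\neq i$, for which $\pi_j$ is proportional to $j^{-2}$. Here $p\ge2^{-m-1}$ on $\{1,\dots,m\}^2$, so $M_n=O(1/\log n)$. By Theorem 1, $\|P^n(1,\cdot)-\pi\|\le\beta_n/\pi_1=O(1/\log n)$. On the other hand, the chain started at 1 leaves $\{1,\dots,m\}$ within $n$ steps with probability at most $n2^{-m-1}$. Taking $m=\lceil2\log_2n\rceil$ gives a matching lower bound. The exact order for this example is therefore $1/\log n$, which is slower than the rate indicated there.

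## References

J. Altschuler, J. Weed, and P. Rigollet (2017), Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. Adv. Neural Inf. Process. Syst. **30**.

C. Andrieu, A. Lee, S. Power, and A.Q. Wang (2022), Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. Ann. Stat. **50**, 3592–3618. (Numbering as in arXiv:2112.05605.)

C. Andrieu, A. Lee, S. Power, and A.Q. Wang (2023), Weak Poincaré inequalities for Markov chains: theory and applications. arXiv:2312.11689.

J.R. Baxter and J.S. Rosenthal (1995), Rates of convergence for everywhere-positive Markov chains. Stat. Prob. Lett. **22**, 333–338.

G. Deligiannidis, P.E. Jacob, E.M. Khribch, and G. Wang (2024), On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

P. Forré (2026), A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353.

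A.J. Hoffman (1967), Three observations on nonnegative matrices. J. Res. Nat. Bur. Standards **71B**, 39–41.

I.A. Ibragimov and Yu.V. Linnik (1971), Independent and stationary sequences of random variables. Wolters-Noordhoff, Groningen.

S.F. Jarner and G.O. Roberts (2002), Polynomial convergence rates of Markov chains. Ann. Appl. Prob. **12**, 224–247.

J.S. Liu (1996), Metropolized independent sampling with comparisons to rejection sampling and importance sampling. Stat. Comput. **6**, 113–119.

D. London (1966), Two inequalities in nonnegative symmetric matrices. Pacific J. Math. **16**, 515–536.

M. Röckner and F.-Y. Wang (2001), Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. J. Funct. Anal. **185**, 564–603.

M.J. Schervish and B.P. Carlin (1992), On the convergence of successive substitution sampling. J. Comp. Graph. Stat. **1**, 111–127.

H. Täubig and J. Weihmann (2014), Matrix power inequalities and the number of walks in graphs. Discrete Appl. Math. **176**, 122–129.

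G. Wolfer and P. Alquier (2024), Optimistic estimation of convergence in Markov chains with the average-mixing time. arXiv:2402.10506.
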